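\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Spectral distributions beyond the semicircle law]{Spectral distributions of random graphs with given growing degrees: beyond the semicircle law}
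\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the rescaled normalized Laplacian of a random graph with given degrees $d_1,\dots,d_n$ of average $\bar d$. Wang, Li and Huang proved the semicircle law for the configuration model when most degrees are much larger than $\sqrt{\bar d}$. Assuming only that all but $o(n)$ degrees tend to infinity, we identify every possible limiting spectral distribution of this model. The compactly supported limits are exactly those of Wigner matrices cut to the shape of a symmetric Young diagram, and log-uniform degrees give the symmetrized Dykema--Haagerup law. For two degrees, the smaller of order $\sqrt{\bar d}$, we find the limit and all of its atoms. We also determine the limit for the uniformly random simple graph whenever all but $o(n)$ degrees are much larger than $\log(2\bar d)$, with no restriction on the largest degree or on the density. The main tool is a coupling with an independent-edge graph whose error is small relative to $d_id_j/(n\bar d)$ for most pairs $ij$.
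\end{abstract}

\maketitle

\section{Introduction}

\subsection{Backgrounds}

Random graphs with given degrees are the standard model for deciding which features of a network are explained by its degrees. Their spectral distribution is classical in the regular case. It is the Kesten--McKay law for fixed degree \cite{Mc} and the semicircle law for growing degree \cite{TVW}. For bounded irregular degrees it is the spectral measure of a Galton--Watson tree \cite{BL,DM}. For growing average degree $\bar d$, Dembo, Lubetzky and Zhang \cite{DLZ} found the limit for the adjacency matrix, under assumptions that include uniform integrability of $d_i/\bar d$.

The normalized Laplacian poses a different problem, because it gives large weights to the edges at vertices of small degree. Such vertices only add mass at zero to the limit for the adjacency matrix, but they can change the whole limit for the normalized Laplacian. Chung, Lu and Vu \cite{CLV} and Chen, Chen and Zhu \cite{CCZ} obtained the semicircle law for sparse graphs with independent edges whose expected degrees are all much larger than $\sqrt{\bar d}$. Wang, Li and Huang \cite{WLH} proved it for the configuration model under the condition
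\begin{equation}\label{e:WLH}
\#\{i: d_i\le C\sqrt{\bar d}\}=o(n)\qquad\text{for every } C>0.
\end{equation}
They argued from the moments that \eqref{e:WLH} is necessary, and they simulated a graph with degrees $10$ and $200$ whose spectrum is not semicircular. To our knowledge, for growing degrees the limit has not been identified when \eqref{e:WLH} fails.

In this paper we identify it whenever most degrees tend to infinity. The degrees may be spread over any number of scales. We then solve the same problem for the uniformly random simple graph, with $\sqrt{\bar d}$ in \eqref{e:WLH} replaced by $\log(2\bar d)$ and no other assumption. The two models can have different limits even when \eqref{e:WLH} holds and the graph is sparse.

For simple graphs we use the maximum entropy model of Barvinok and Hartigan \cite{BH} and of Chatterjee, Diaconis and Sly \cite{CDS}. Mehrdad \cite{Me} recently showed that it approximates the uniform graph in normalized cut norm, with no cap on the degrees, once $\bar d\gg\log n\log(2+\bar d)$. We need a finer comparison, because the limit here can be changed by a set of $O(n)$ edges, which is a vanishing fraction of the graph.

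\subsection{Preliminaries}

Let $d_1\ge\dots\ge d_n\ge1$ be integers depending on $n$, with even sum $D$, and put $\bar d=D/n$. In the \emph{configuration model}, vertex $i$ has $d_i$ half-edges, and the $D$ half-edges are matched uniformly at random. The \emph{uniform simple graph} is chosen uniformly from the simple graphs with these degrees, and when we use it we assume that such a graph exists. Let $A$ be the adjacency matrix, with loops counted twice, and let $\Delta=\operatorname{diag}(d_i)$. We study the empirical eigenvalue distribution $\mu_n$ of
\begin{equation}\label{e:M}
M=\sqrt{\bar d}\,\Delta^{-1/2}A\Delta^{-1/2},\qquad\text{so that}\quad M_{ij}=\frac{A_{ij}}{\sqrt{\kappa_{ij}}},\quad \kappa_{ij}=\frac{d_id_j}{\bar d}.
\end{equation}
The normalized Laplacian is $I-M/\sqrt{\bar d}$, and $M$ differs from the matrix of \cite{WLH} by rank one. We write $\rho_{\rm sc}$ for the semicircle law on $[-2,2]$ and $m_\mu(z)=\int(x-z)^{-1}\mu(dx)$ for the Stieltjes transform.

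A \emph{kernel} is a symmetric measurable function $(0,1]^2\to[0,\infty]$. An array $(\kappa_{ij})$ defines the kernel $\kappa_n(s,t)=\kappa_{\lceil ns\rceil\lceil nt\rceil}$, and we use the same notation for other arrays. Convergence of kernels means convergence in measure. By Helly's selection theorem, any sequence of kernels that are nonincreasing in each variable has an almost everywhere convergent subsequence. Let
\[
\sK=\text{the closure of }\big\{x(s)x(t)\ :\ x:(0,1]\to(0,\infty)\text{ is nonincreasing}\big\}.
\]

\begin{definition}\label{d:law}
Let $\kappa,\sigma$ be kernels with $\sigma\le K<\infty$, and let $\im z>\sqrt K$. Consider the following equation for the laws of random variables $G_s$, $s\in(0,1]$, with values in the closed upper half-plane:
\begin{equation}\label{e:cavity}
G_s\overset{d}{=}-\frac1{z+S_s},\qquad
S_s=\int_{\{t:\,\kappa(s,t)=\infty\}}\sigma(s,t)\,\E G_t\,dt+\sum_{t\in\Xi_s}\frac{G_t}{\kappa(s,t)}.
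\end{equation}
Here $\Xi_s$ is a Poisson process on $\{t:\kappa(s,t)<\infty\}$ with intensity $\sigma(s,t)\kappa(s,t)\,dt$, and its points carry independent marks with the laws of the $G_t$. We denote by $\mu_{\kappa,\sigma}$ the probability measure with Stieltjes transform $\int_0^1\E G_s\,ds$, and we put $\mu_\kappa=\mu_{\kappa,1}$. If $\sigma$ is only bounded on each square $(\varepsilon,1]^2$, we replace it by $\sigma\one_{(\varepsilon,1]^2}$ and take the weak limit as $\varepsilon\to0$.
\end{definition}

Section \ref{s:indep} shows that \eqref{e:cavity} has a unique solution and that these measures exist.

For the uniform simple graph, let $P=(p_{ij})$ be the \emph{maximum entropy matrix}. It is the unique maximizer of
\[
H(P)=\sum_{i<j}h(p_{ij}),\qquad h(p)=-p\log p-(1-p)\log(1-p),
\]
among symmetric matrices with entries in $[0,1]$, zero diagonal and row sums $d_i$. Put
\begin{equation}\label{e:sigma}
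\tau_{ij}=\frac{Dp_{ij}}{d_id_j},\qquad \sigma_{ij}=\tau_{ij}(1-p_{ij}).
\end{equation}

Throughout, $\|\cdot\|$ is the Euclidean or Hilbert--Schmidt norm. We call a sequence of random symmetric matrices \emph{negligible} if, for every $\delta>0$ and with probability tending to one, it is the sum of a symmetric matrix of rank at most $\delta n$ and one of squared norm at most $\delta n$. By the rank and Hoffman--Wielandt inequalities, adding a negligible matrix does not change a limiting spectral distribution.

\subsection{Main Results}

Our first theorem describes all limits of the configuration model with growing degrees.

\begin{theorem}\label{t:config}
Consider the configuration model, and assume that
\begin{equation}\label{e:growing}
\#\{i:d_i\le C\}=o(n)\qquad\text{for every }C>0.
\end{equation}
Every subsequence has a further subsequence along which $\kappa_n$ converges to some $\kappa\in\sK$. Whenever $\kappa_n\to\kappa$, we have $\mu_n\to\mu_\kappa$ weakly in probability. Conversely, every $\kappa\in\sK$ arises from degree sequences satisfying \eqref{e:growing}. Thus the possible limits under \eqref{e:growing} are exactly the measures $\mu_\kappa$, $\kappa\in\sK$.
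\end{theorem}

The result for simple graphs rests on the following coupling. The error at each pair is measured against $d_id_j/D$, however small that is.

\begin{theorem}\label{t:coupling}
Consider the uniform simple graph, and assume that
\begin{equation}\label{e:log}
\#\{i:d_i\le C\log(2\bar d)\}=o(n)\qquad\text{for every }C>0.
\end{equation}
Let $A'$ be the adjacency matrix of a graph with independent edges of probabilities $p_{ij}$. There are a deterministic set $V$ of $n-o(n)$ vertices and a coupling of $A$ and $A'$ such that
\[
\frac1{n^2}\sum_{i,j\in V}\frac{\p(A_{ij}\ne A'_{ij})}{d_id_j/D}\longrightarrow0.
\]
\end{theorem}

\begin{theorem}\label{t:simple}
Consider the uniform simple graph, and assume \eqref{e:log}. Every subsequence has a further subsequence along which $(\kappa_n,\sigma_n)$ converges. Whenever $(\kappa_n,\sigma_n)\to(\kappa,\sigma)$, we have $\sigma(s,t)\le8/\min(s,t)$ and
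\[
\mu_n\to\mu_{\kappa,\sigma}\qquad\text{weakly in probability.}
\]
If also $d_1=o(n)$, then $\sigma$ is a constant $a\in[0,1]$, and the limit is $\mu_{a\kappa}$ dilated by $\sqrt a$ (it is $\delta_0$ if $a=0$). If $d_1^2=o(D)$, then $a=1$, so the two models have the same limit.
\end{theorem}

\begin{remark}
The constant $a$ can be less than one. Take about $n^{1/2}$ vertices of degree about $n^{3/4}/2$, and give all others the same degree, about $n^{1/4}$. Pairs of large vertices account for only $O(n)$ of the total degree, so asymptotically half of the degree of each small vertex goes to large vertices. By symmetry $p_{ij}\sim n^{-3/4}/2$ for two small vertices, and $a=3/4$. The limit is a semicircle law of variance $3/4$ for the simple graph and of variance $1$ for the configuration model.
\end{remark}

Next we describe the measures $\mu_\kappa$. A \emph{symmetric Young diagram} is a symmetric subset of $(0,1]^2$ that is closed under decreasing either coordinate.

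\begin{theorem}\label{t:laws}
Let $\kappa\in\sK$.
\begin{enumerate}
\item The second moment of $\mu_\kappa$ is the area of $\{\kappa>0\}$.
\item We have $\mu_\kappa=\rho_{\rm sc}$ if and only if $\kappa=\infty$ almost everywhere. Hence, under \eqref{e:growing}, condition \eqref{e:WLH} is necessary for $\mu_n\to\rho_{\rm sc}$ in the configuration model.
\item The support of $\mu_\kappa$ is compact if and only if $\kappa\in\{0,\infty\}$ almost everywhere. In that case $\Omega=\{\kappa=\infty\}$ is a symmetric Young diagram up to a null set, and $\mu_\kappa$ is the limit law of a Wigner matrix whose entries outside $n\Omega$ are set to zero. Every symmetric Young diagram occurs.
\end{enumerate}
\end{theorem}

Random matrices shaped by Young diagrams were studied in \cite{CLM}. The triangle arises from one of the simplest heavy-tailed degree sequences.

\begin{corollary}[Log-uniform degrees]\label{c:zipf}
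Let $d_i=2\lceil K_n^{1-i/n}\rceil$ with $K_n\to\infty$. In the configuration model, $\mu_n$ converges weakly in probability to the symmetric law on $[-\sqrt e,\sqrt e]$ whose moment of order $2k$ is $k^k/(k+1)!$. The same holds for the uniform simple graph if $K_n\le n^{1-\delta}$ for a fixed $\delta>0$.
\end{corollary}

This is the symmetrized square root of the Dykema--Haagerup law \cite{DH}, known as the limit for triangular Wigner matrices \cite{BBGH}. Our last result covers the regime simulated in \cite[Section 4]{WLH}.

\begin{corollary}[Two degrees at the critical scale]\label{c:two}
Fix $\beta\in(0,1)$ and $c\in(0,\infty)$, and put $\alpha=1-\beta$. Suppose that $(\beta+o(1))n$ vertices have degree $d_+\to\infty$, and that the others have degree $d_-$ with $d_-^2/\bar d\to c$. For the uniform simple graph, assume also that $d_+=o(n)$. Let $\nu$ be the limiting spectral distribution of $c^{-1/2}$ times the adjacency matrix of the Erd\H{o}s--R\'enyi graph $G(N,\alpha c/N)$. In both models $\mu_n$ converges weakly in probability to a law $\mu$ whose Stieltjes transform $m$ satisfies
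\begin{equation}\label{e:two}
m=\alpha\,m_\nu\Big(z-\frac\beta{z+m}\Big)-\frac\beta{z+m}.
\end{equation}
The law $\mu$ has unbounded support and no singular continuous part, and
\[
\mu(\{E\})=\max\{\alpha\nu(\{E\})-\beta,\,0\}\qquad\text{for every }E\in\mathbb R.
\]
In particular it has finitely many atoms, and it is absolutely continuous if $\beta\ge1/2$.
\end{corollary}

We do not treat sequences with a positive fraction of bounded degrees. We also do not know whether \eqref{e:log} can be weakened to \eqref{e:growing} in Theorems \ref{t:coupling} and \ref{t:simple}.

\subsection{Proof Ideas and Difficulties}

In the configuration model, the pair $ij$ carries about $\kappa_{ij}/n$ edges on average, each of weight $\kappa_{ij}^{-1/2}$. Where $\kappa=\infty$ the matrix behaves like a Wigner matrix. Where $0<\kappa<\infty$ it behaves like a weighted graph of bounded degree. Where $\kappa=0$ there are $o(n)$ edges of very large weight, which affect the moments but not the weak limit. For this reason we work with resolvents. We couple each model to a matrix with independent entries and derive \eqref{e:cavity} for that matrix. The derivation follows the methods developed for sparse and heavy-tailed matrices in \cite{KSV,BL,BGM}. When $\kappa\in\{0,\infty\}$, equation \eqref{e:cavity} is the quadratic vector equation of \cite{AEK}.

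The main difficulty is Theorem \ref{t:coupling}. The relative entropy of $A$ with respect to $A'$ is $O(n\log(2\bar d))$. By the sequential coupling of Marton \cite{Ma}, this controls the pairs with $\kappa_{ij}\gg\log(2\bar d)$. It is too weak for the pairs with $\kappa_{ij}$ of order one, which produce the Poisson term in \eqref{e:cavity}. For such a pair we use a switching. It shows that the conditional probability of the edge $ij$ is close to $1/D$ times the conditional mean number of non-adjacent pairs $k,l$ with $k\sim i$ and $l\sim j$. This number involves only pairs that the entropy does control. One obstacle remains: the neighbors of $i$ and $j$ may lie in a small set of hubs, whose mutual adjacencies are too few for the entropy to detect. A second use of the switching shows that these pairs contribute little.

\section{Proof of Theorem \ref{t:config}}

\subsection{Matrices with Independent Entries}\label{s:indep}

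Fix kernels $\kappa$ and $\sigma\le K$, and fix $z$ with $\eta=\im z>\sqrt K$. Let $\mathbb B=\{g:\im g\ge0,\ |g|\le1/\eta\}$. The measurable families $\lambda=(\lambda_s)_{s\in(0,1]}$ of probability measures on $\mathbb B$ form a complete metric space under
\[
W(\lambda,\lambda')=\int_0^1W_1(\lambda_s,\lambda'_s)\,ds,
\]
where $W_1$ is the Wasserstein distance. Let $S_s(\lambda)$ be the variable in \eqref{e:cavity} when $G_t$ has law $\lambda_t$. It satisfies $\im S_s(\lambda)\ge0$ and $\E|S_s(\lambda)|\le K/\eta$. Let $(T\lambda)_s$ be the law of $-1/(z+S_s(\lambda))$. Using the same Poisson points for $\lambda$ and $\lambda'$ and coupling their marks optimally, we get
\begin{equation}\label{e:contract}
W(T\lambda,T\lambda')\le K\eta^{-2}\,W(\lambda,\lambda').
\end{equation}
Hence \eqref{e:cavity} has a solution $\lambda^*$, unique up to null sets.

\begin{proposition}\label{p:indep}
Let $X$ be symmetric with zero diagonal and $X_{ij}=(B_{ij}-\E B_{ij})/\sqrt{\kappa_{ij}}$. Here $(\kappa_{ij})$ is any positive symmetric array, and the $B_{ij}$, $i<j$, are independent Bernoulli or Poisson variables. Suppose that $\sigma_{ij}:=n\E X_{ij}^2\le K$ and that $(\kappa_n,\sigma_n)\to(\kappa,\sigma)$. Then $\mu_{\kappa,\sigma}$ exists, and the empirical eigenvalue distribution of $X$ converges to it weakly in probability. Moreover, if $R=(X-z)^{-1}$ and $\lambda^n_s$ is the law of $R_{ii}$ for $i=\lceil ns\rceil$, then $W(\lambda^n,\lambda^*)\to0$.
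\end{proposition}

\begin{proof}
By passing to subsequences, we may assume that the kernels converge almost everywhere. Fix $\xi\in\mathbb C$ and put
\[
\chi(g)=e^{\ii\re(\xi g)},\qquad\psi(k,g)=k\big(\chi(g/k)-1\big).
\]
With $\psi(0,g)=0$ and $\psi(\infty,g)=\ii\re(\xi g)$, the function $\psi$ is continuous on $[0,\infty]\times\mathbb B$. It is $|\xi|$-Lipschitz in $g$, and $\re\psi\le0$. By Campbell's formula,
\begin{equation}\label{e:campbell}
\E\chi(S_s(\lambda))=\exp\iint\sigma(s,t)\,\psi(\kappa(s,t),g)\,\lambda_t(dg)\,dt.
\end{equation}
The implicit constants below depend only on $K$, $z$ and $\xi$.

\emph{Step 1: one entry.} We claim that, uniformly in $g\in\mathbb B$,
\begin{equation}\label{e:entry}
\E\chi(X_{ij}^2g)=1+\frac{\sigma_{ij}}n\psi(\kappa_{ij},g)+O(n^{-3/2}).
\end{equation}
Let $v=\sigma_{ij}\kappa_{ij}/n$ be the variance of $B_{ij}$. If $\kappa_{ij}\ge\sqrt n$, then $\E X_{ij}^4\le(v+3v^2)/\kappa_{ij}^2=O(n^{-3/2})$, and \eqref{e:entry} follows by expanding both sides to first order.

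If $\kappa_{ij}<\sqrt n$, then $v\le K/\sqrt n$. Replacing a Bernoulli variable $B_{ij}$ by $1-B_{ij}$ if necessary, we may assume that $\E B_{ij}=v+O(v^2)$. Then $(B_{ij}-\E B_{ij})^2$ can be coupled to a Bernoulli variable $Z$ of mean $v$ with $L^1$ error $O(v^2)$. Now \eqref{e:entry} follows from $\E\chi(Zg/\kappa_{ij})=1+\sigma_{ij}\psi(\kappa_{ij},g)/n$ and $v^2/\kappa_{ij}=O(n^{-3/2})$.

\emph{Step 2: one row.} Let $R^{(i)}$ be the resolvent after row and column $i$ are set to zero. It is independent of row $i$, and the Schur complement formula gives
\[
R_{ii}=-\Big(z+\sum_{j,k}X_{ij}R^{(i)}_{jk}X_{ki}\Big)^{-1}.
\]
The sum of the terms with $j\ne k$ has second moment at most $2K^2n^{-2}\E\|R^{(i)}\|^2=O(1/n)$. Both the full sum and its diagonal part have nonnegative imaginary part. Therefore
\begin{equation}\label{e:schur}
\E\big|R_{ii}+(z+\widehat S_i)^{-1}\big|=O(n^{-1/2}),\qquad\widehat S_i=\sum_jX_{ij}^2R^{(i)}_{jj}.
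\end{equation}

Put $\Phi_i(R)=n^{-1}\sum_j\sigma_{ij}\psi(\kappa_{ij},R_{jj})$. Changing one row and column of $X$ changes $R$ by a matrix of rank at most $2$ and operator norm at most $2/\eta$. The diagonal of $R$ then changes by at most $4/\eta$ in $\ell^1$, so $\Phi_i(R)$ changes by $O(1/n)$. The Efron--Stein inequality, applied to the independent vectors $(X_{kl})_{l<k}$, now gives
\[
\E\big|\Phi_i(R^{(i)})-\E\Phi_i(R)\big|=O(n^{-1/2}).
\]
We condition on $R^{(i)}$ and multiply the estimates \eqref{e:entry} over $j$. Since $\re\Phi_i\le0$, we obtain
\begin{equation}\label{e:row}
\E\chi(\widehat S_i)=\E\exp\Phi_i(R^{(i)})+O(n^{-1/2})=\exp\big(\E\Phi_i(R)\big)+O(n^{-1/2}).
\end{equation}

\emph{Step 3: the fixed point.} Fix $s$ such that the kernels converge at $(s,t)$ for almost every $t$, and let $i=\lceil ns\rceil$. By dominated convergence and the uniform continuity of $\psi$,
\[
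\int_0^1\sup_{g\in\mathbb B}\big|\sigma_n(s,t)\psi(\kappa_n(s,t),g)-\sigma(s,t)\psi(\kappa(s,t),g)\big|\,dt\to0.
\]
By \eqref{e:campbell} and \eqref{e:row}, the characteristic functions of $\widehat S_i$ and $S_s(\lambda^n)$ differ by $o(1)$ at every $\xi$. Both variables have first absolute moment at most $K/\eta$. Their laws are therefore tight and have the same limit along any subsequence where both converge. Together with \eqref{e:schur}, this gives $W_1(\lambda^n_s,(T\lambda^n)_s)\to0$. Integrating over $s$ and using \eqref{e:contract}, we get $W(\lambda^n,\lambda^*)\to0$.

The Efron--Stein argument also shows that $n^{-1}\operatorname{Tr}R$ has variance $O(1/n)$. It therefore converges in probability to $\iint g\,\lambda^*_s(dg)\,ds$ whenever $\im z>\sqrt K$. The mean eigenvalue distributions have second moment at most $K$, so they are tight. The proposition follows from the continuity theorem for Stieltjes transforms.
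\end{proof}

Every pair of kernels with $\sigma$ bounded is a limit of arrays as in the proposition, with $B_{ij}$ Poisson of mean $\sigma_{ij}\kappa_{ij}/n$. Hence $\mu_{\kappa,\sigma}$ exists for every such pair. By the rank inequality, replacing $\sigma$ by $\sigma\one_{(\varepsilon,1]^2}$ moves it by at most $2\varepsilon$ in the L\'evy metric. Thus the limit in Definition \ref{d:law} exists, and for bounded $\sigma$ it agrees with the first definition.

\subsection{Removing the Degree Constraints}

As in \cite{DLZ}, we compare the configuration model with an independent model in Hilbert--Schmidt norm. The following estimate lets us do so for arbitrary edge multiplicities.

\begin{lemma}\label{l:matching}
Let $\Pi$ be the permutation matrix of a uniform perfect matching $\pi$ of $D\ge4$ points, and let $Q=\Pi-\one\one^{\top}/D$. There is an absolute constant $C$ such that $\E\|UQU'^\top\|^2\le C\|U\|^2\|U'\|^2/D$ for all deterministic real $n\times D$ matrices $U,U'$.
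\end{lemma}

\begin{proof}
It suffices to treat single rows $a$ and $b$. Since $Q\one=0$, we may assume that both have sum zero, and then $a^\top Qb=\sum_xa_xb_{\pi(x)}$. We have $\E b_{\pi(x)}^2\le\|b\|^2/(D-1)$, and for $x\ne y$,
\[
\E\,b_{\pi(x)}b_{\pi(y)}=\frac{b_xb_y}{D-1}+\frac{(b_x+b_y)^2+b_x^2+b_y^2-\|b\|^2}{(D-1)(D-3)}.
\]
The last numerator is at most $2\|b\|^2$ in absolute value. Multiply by $a_xa_y$ and sum, using $\sum_{x\ne y}a_xa_yb_xb_y\le\|a\|^2\|b\|^2$ and $\sum_{x,y}|a_xa_y|\le D\|a\|^2$.
\end{proof}

Let $U_{ix}=d_i^{-1/2}$ if the half-edge $x$ belongs to vertex $i$, and let $U_{ix}=0$ otherwise. Then $M=\sqrt{\bar d}\,U\Pi U^\top$ and $\|U\|^2=n$. Let $(d_i')$ be multinomial with $D$ trials and probabilities $d_i/D$, independent of $\Pi$. Move half-edges from the vertices with $d_i'<d_i$ to those with $d_i'>d_i$, by a rule that does not depend on $\Pi$, until vertex $i$ has $d_i'$ of them. Define $U'$ from the new assignment, still with the weights $d_i^{-1/2}$. Then $\E\|U'\|^2=n$, and by \eqref{e:growing},
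\[
\E\|U-U'\|^2=\sum_i\frac{\E|d_i-d_i'|}{d_i}\le\sum_id_i^{-1/2}=o(n).
\]
Write $UQU^\top-U'QU'^\top=(U-U')QU^\top+U'Q(U-U')^\top$. Lemma \ref{l:matching} gives
\[
\bar d\;\E\big[\|UQU^\top-U'QU'^\top\|^2\,\big|\,U'\big]\le\frac{2C}n\|U-U'\|^2\big(\|U\|^2+\|U'\|^2\big),
\]
which is $o(n)$ in probability. Since $\Pi-Q$ has rank one, $M-\sqrt{\bar d}\,U'\Pi U'^\top$ is negligible.

A sequence of $D$ independent vertices with law $(d_i/D)$ is uniformly ordered given its counts. So the new multigraph has the law of $D/2$ independent edges, each with independent endpoints $I,J$ of law $(d_i/D)$. In other words, $\sqrt{\bar d}\,U'\Pi U'^\top$ is distributed as a sum of $D/2$ independent copies of
\[
Y=\sqrt{\bar d}\;\frac{e_Ie_J^\top+e_Je_I^\top}{\sqrt{d_Id_J}}.
\]
Here $\E Y$ has rank one, and $\E\|Y\|^2\le4\bar d(n/D)^2=4n/D$. Replace the number of copies by an independent Poisson variable $N$ of mean $D/2$. The sum changes by a multiple of $\E Y$ plus a matrix of mean squared norm at most $\E|N-D/2|\cdot4n/D=o(n)$. This change is negligible.

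The edge multiplicities $B_{ij}$, $i<j$, are now independent Poisson variables of mean $\kappa_{ij}/n$. The mean of the resulting matrix has rank one, and its centered diagonal has mean squared norm $2$. After removing both, we have the matrix of Proposition \ref{p:indep} with $\sigma_{ij}=1$ for $i\ne j$.

\subsection{Conclusion of Theorem \ref{t:config}}

We have shown that $\kappa_n\to\kappa$ implies $\mu_n\to\mu_\kappa$. Each $\kappa_n$ belongs to $\sK$, and Helly's theorem gives the convergent subsequences.

For the converse, let $x$ be nonincreasing and bounded away from $0$ and $\infty$. Put $d_i=2\lceil nx(i/n)/2\rceil$ for $i\ge2$, and choose $d_1$ so that $D=2\lceil n^3/2\rceil$. Then $\min_id_i\to\infty$ and $\kappa_n\to x(s)x(t)$. These kernels are dense in $\sK$, and convergence in measure is metrizable. A diagonal argument therefore gives every $\kappa\in\sK$. \qed

\section{Proof of Theorem \ref{t:coupling} and Theorem \ref{t:simple}}

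\subsection{The Maximum Entropy Matrix}

We need several properties of $P$ that remain valid when some $p_{ij}$ equal $0$ or $1$.

\begin{lemma}\label{l:P}
Let $n\ge3$.
\begin{enumerate}
\item For fixed $n$, the matrix $P$ is a limit of matrices with off-diagonal entries $\theta_i\theta_j/(1+\theta_i\theta_j)$, where $\theta_1\ge\dots\ge\theta_n>0$. In particular, for distinct $i,j,k,l$,
\begin{equation}\label{e:cycle}
p_{ij}p_{kl}(1-p_{ik})(1-p_{jl})=(1-p_{ij})\,p_{ik}p_{jl}(1-p_{kl}).
\end{equation}
\item With suitable values on the diagonal, the arrays $p_{ij}$ and $\tau_{ij}/(1-p_{ij})\in[0,\infty]$ are nonincreasing in each index. Hence $p_{ij}\le d_j/i$ for $i<j$, and $p_{ij}\le d_j/(i-1)$ for $i>j$.
\item We have $\tau_{ij}\le8n/\min(i,j)$ and $\sum_{i\ne j}\tau_{ij}\le18n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $P^\varepsilon$ be the maximizer for the row sums $(1-\varepsilon)d_i+\varepsilon(n-1)/2$. The matrix with off-diagonal entries $(1-\varepsilon)p_{ij}+\varepsilon/2$ is feasible for this problem, and $h$ has infinite slope at $0$ and $1$. So the off-diagonal entries of $P^\varepsilon$ lie in $(0,1)$, and Lagrange multipliers give the stated form. The difference between the row sums at $i$ and $j$ has the sign of $\theta_i-\theta_j$, which gives the ordering. As $\varepsilon\to0$, every limit point of $P^\varepsilon$ has row sums $d_i$ and entropy at least $H(P)$, so it equals $P$.

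(2) For $P^\varepsilon$, with its own row sums in place of the $d_i$, we have
\[
\frac{\tau_{ij}}{1-p_{ij}}=D\,\frac{\theta_i}{d_i}\,\frac{\theta_j}{d_j},\qquad\frac{d_i}{\theta_i}=\sum_{k\ne i}\frac{\theta_k}{1+\theta_i\theta_k}.
\]
The last sum is nondecreasing in $i$. Extend both arrays to the diagonal by their formulas in $\theta$, and let $\varepsilon\to0$ along a subsequence. The bounds follow by summing $p_{kj}\ge p_{ij}$ over $k\le i$ with $k\ne j$.

(3) Sum \eqref{e:cycle} over distinct $k,l\notin\{i,j\}$. Use $(1-p_{ik})(1-p_{jl})\ge1-p_{ik}-p_{jl}$ and $\sum_{k,l}p_{ik}p_{kl}\le d_1d_i$. This gives
\begin{equation}\label{e:upper}
p_{ij}\big(D-(d_1+2)(d_i+d_j)\big)\le d_id_j.
\end{equation}
Since $d_1<n$, we get $\tau_{ij}\le2$ when $d_i,d_j<\bar d/8$. When $d_i\ge\bar d/8$, the definition gives $\tau_{ij}\le8np_{ij}/d_j$. The two claims now follow from (2) and from $\sum_ip_{ij}=d_j$.
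\end{proof}

\begin{lemma}\label{l:count}
The number $\mathcal N$ of simple graphs with degrees $d_1,\dots,d_n$ satisfies
\[
\log\mathcal N\ge H(P)-n-2\sum_i\log(1+d_i).
\]
\end{lemma}

Mehrdad \cite{Me} obtained a bound of this kind with error $O(n\log n\log(2+\bar d))$, by comparing graphs with loopless digraphs. We need to avoid the factor $\log n$, and we give a proof through the same comparison in Appendix \ref{s:count}.

Let $G$ be the adjacency matrix of a simple graph with the given degrees. The right derivative of $t\mapsto H((1-t)P+tG)$ at $0$ is nonpositive. This forces $G_{ij}=p_{ij}$ whenever $p_{ij}\in\{0,1\}$, and it gives
\[
-\log\p(A'=G)=H(P)+\sum_{i<j:\ 0<p_{ij}<1}(G_{ij}-p_{ij})h'(p_{ij})\le H(P).
\]
Put $\ell=\log(2\bar d)$. By Lemma \ref{l:count} and Jensen's inequality, the relative entropy of the law of $A$ with respect to that of $A'$ satisfies
\begin{equation}\label{e:KL}
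\mathrm{KL}(A\,\|\,A')\le H(P)-\log\mathcal N\le4n\ell.
\end{equation}

\subsection{Proof of Theorem \ref{t:coupling}}

By \eqref{e:log}, there is a sequence $\omega\to\infty$ such that $V=\{i:d_i\ge\omega^2\ell\}$ has $n-o(n)$ elements. Call a pair of distinct vertices $i,j\in V$ \emph{thin} if $\kappa_{ij}\le\omega\ell$. Since all degrees are less than $n$, a thin pair satisfies
\begin{equation}\label{e:thin}
d_i,d_j\le\bar d/\omega,\qquad d_id_j\le D/\omega.
\end{equation}

\subsubsection{The coupling}
Order all pairs of vertices so that the thin pairs come first. For a pair $e$, let $\cF_e$ be the $\sigma$-field generated by the entries of $A$ at earlier pairs, and put $q_e=\p(A_e=1\mid\cF_e)$. Take independent uniform variables $\zeta_e$ on $[0,1]$ and set, in order,
\[
A_e=\one\{\zeta_e\le q_e\},\qquad A'_e=\one\{\zeta_e\le p_e\}.
\]
Both matrices have the required laws, and $\delta_e:=\p(A_e\ne A_e')=\E|q_e-p_e|$.

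Let $k_e$ be the expected relative entropy of $\mathrm{Bernoulli}(q_e)$ with respect to $\mathrm{Bernoulli}(p_e)$. The chain rule and \eqref{e:KL} give $\sum_ek_e\le4n\ell$. Relative entropy dominates squared Hellinger distance, so $k_e\ge\E(\sqrt{q_e}-\sqrt{p_e})^2$. For $0<\gamma\le1$ we have $|q-p|\le\gamma p+2\gamma^{-1}(\sqrt q-\sqrt p)^2$, and therefore
\[
\delta_e\le\gamma p_e+2k_e/\gamma.
\]
Take $\gamma=\omega^{-1/2}$. Using $D\ge|V|\omega^2\ell$ and Lemma \ref{l:P}(3), we obtain
\begin{align}
\frac1D\sum_{k,l}\delta_{kl}&\le\gamma+\frac{16n\ell}{\gamma D}\to0,\label{e:total}\\
\frac1n\sum_{i\in V}\frac1{d_i}\sum_k\delta_{ik}&\le\gamma+\frac{16}{\gamma\omega^2}\to0,\label{e:rows}\\
\frac1{n^2}\sum_{i,j:\ \kappa_{ij}>\omega\ell}\frac{D\delta_{ij}}{d_id_j}&\le18\gamma+\frac{16}{\gamma\omega}\to0.\label{e:thick}
\end{align}
For an array $(x_{ij})$, write
\[
\langle x\rangle=\frac1{n^2}\sum_{(i,j)\text{ thin}}\frac{|x_{ij}|}{d_id_j}.
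\]
By \eqref{e:thick}, it remains to prove that $\langle D\delta\rangle\to0$.

\subsubsection{Switching at a thin pair}
Let $\cR$ be the set of ordered pairs $(k,l)$ of distinct vertices with $d_k,d_l>\bar d/\omega$. By \eqref{e:thin}, these vertices belong to no thin pair. For a thin pair $ij$ and $Y\in\{A,A',P\}$, put
\[
f_{ij}(Y)=\sum_{(k,l)\in\cR}Y_{ik}Y_{jl}(1-Y_{kl}).
\]
For $Y\in\{A,P\}$ we have $0\le f_{ij}(Y)\le d_id_j$, and
\begin{equation}\label{e:back}
(1-4/\omega)D\le\sum_{(k,l)\in\cR}Y_{kl}(1-Y_{ik})(1-Y_{jl})\le D.
\end{equation}
Indeed, the vertices of degree at most $\bar d/\omega$ have total degree at most $D/\omega$, so $\sum_{\cR}Y_{kl}\ge(1-2/\omega)D$. Also $\sum_{k,l}Y_{ik}Y_{kl}\le nd_i\le D/\omega$, and likewise for $j$.

Fix $(k,l)\in\cR$. Replacing the edges $ij,kl$ by the non-edges $ik,jl$ is reversible, preserves the degrees, and changes no thin pair other than $ij$. All pairs before $ij$ are thin, so
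\begin{equation}\label{e:switch}
\E\big[A_{ij}A_{kl}(1-A_{ik})(1-A_{jl})\,\big|\,\cF_{ij}\big]=\E\big[(1-A_{ij})A_{ik}A_{jl}(1-A_{kl})\,\big|\,\cF_{ij}\big].
\end{equation}
Sum over $\cR$, and use \eqref{e:back} together with $\E[A_{ij}f_{ij}(A)\mid\cF_{ij}]\le q_{ij}D/\omega$. The same computation applies to $P$, with \eqref{e:cycle} in place of \eqref{e:switch}. We get
\[
\E[f_{ij}(A)\mid\cF_{ij}]=(1+O(1/\omega))Dq_{ij},\qquad f_{ij}(P)=(1+O(1/\omega))Dp_{ij}.
\]
Consequently, for large $n$,
\begin{equation}\label{e:reduce}
q_{ij},\,p_{ij}\le\frac{2d_id_j}D,\qquad\langle D\delta\rangle\le\E\langle f(A)-f(P)\rangle+O(1/\omega).
\end{equation}

\subsubsection{Pairs of hubs}
Define
\[
u_k=\frac1n\sum_{i\in V}\frac{p_{ik}}{d_i},\qquad u_k'=\frac1n\sum_{i\in V}\frac{A'_{ik}}{d_i}.
\]
Fix $L>0$. Let $\cR_1=\{(k,l)\in\cR:u_ku_l>L/D\}$ and $\cR_0=\cR\setminus\cR_1$, and split $f=f^0+f^1$ accordingly. The set $\cR_1$ is deterministic, and $|\cR_1|\le D/L$ because $\sum_ku_k\le1$. Summing \eqref{e:switch} over $\cR_1$ and using \eqref{e:reduce}, we find
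\[
\E f^1_{ij}(A)\le\big(|\cR_1|+D/\omega\big)\,\E q_{ij}\le2d_id_j(1/L+1/\omega).
\]
By \eqref{e:cycle}, the same bound holds for $f^1_{ij}(P)$. Hence
\begin{equation}\label{e:f1}
\E\langle f^1(A)-f^1(P)\rangle\le4/L+4/\omega.
\end{equation}

\subsubsection{The other pairs}
We compare $f^0(A)$ with $f^0(A')$, and then $f^0(A')$ with $f^0(P)$. Let
\[
r=\frac1n\sum_{i\in V}\frac1{d_i}\sum_k|A_{ik}-A'_{ik}|.
\]
Replace the three factors in each term of $f^0_{ij}$ one at a time, and extend the sum from thin pairs to all $i,j\in V$. This gives
\begin{align*}
\langle f^0(A)-f^0(A')\rangle&\le r+r\|u'\|_1+\sum_{(k,l)\in\cR_0}u_k'u_l'\,|A_{kl}-A'_{kl}|\\
&\le\big(r+\|u'-u\|_1\big)\big(1+\|u'\|_1\big)+\frac LD\sum_{k,l}|A_{kl}-A'_{kl}|.
\end{align*}
By independence, $\sum_k\operatorname{Var}u_k'\le n^{-2}\sum_{i\in V}d_i^{-1}$, so $\E\|u'-u\|_1\le(\omega^2\ell)^{-1/2}$ by Cauchy--Schwarz. With \eqref{e:total} and \eqref{e:rows}, this shows that $\langle f^0(A)-f^0(A')\rangle\to0$ in probability.

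Next, $\E f^0_{ij}(A')=f^0_{ij}(P)$. The terms of $f^0_{ij}(A')$ indexed by $(k,l)$ and $(k',l')$ are independent unless $k=k'$, or $l=l'$, or $(k',l')=(l,k)$. Therefore
\[
\operatorname{Var}f^0_{ij}(A')\le d_id_j^2+d_i^2d_j+2d_id_j,
\]
which is $o(d_i^2d_j^2)$ uniformly over thin pairs. So $\E\langle f^0(A')-f^0(P)\rangle\to0$.

It follows that $\langle f^0(A)-f^0(P)\rangle\to0$ in probability. This quantity is at most $1$, so it also tends to zero in mean. By \eqref{e:reduce} and \eqref{e:f1}, we get $\limsup\langle D\delta\rangle\le4/L$. Since $L$ is arbitrary, Theorem \ref{t:coupling} follows. \qed

\subsection{Proof of Theorem \ref{t:simple}}

\subsubsection{Convergent subsequences}
By Lemma \ref{l:P}(2) and Helly's theorem, every subsequence has a further subsequence along which $\kappa_n$, $p_n$, $\tau_n/(1-p_n)$ and $s\mapsto d_{\lceil ns\rceil}/n$ converge almost everywhere, and $D/n^2$ converges. Where $\lim p_n<1$, it follows at once that $\tau_n$ converges. Where $\lim p_n=1$, Lemma \ref{l:P}(2) shows that $d_i/n$ and $d_j/n$ have positive limits, so $\tau_n$ converges by \eqref{e:sigma}. Thus $\tau_n$ and $\sigma_n$ converge almost everywhere. The bound on $\sigma$ follows from Lemma \ref{l:P}(3).

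\subsubsection{The limit}
It suffices to prove convergence of $\mu_n$ along such subsequences. Let $M'_{ij}=A'_{ij}/\sqrt{\kappa_{ij}}$. By Theorem \ref{t:coupling},
\[
\E\sum_{i,j\in V}(M_{ij}-M'_{ij})^2=\sum_{i,j\in V}\frac{\delta_{ij}}{\kappa_{ij}}=o(n).
\]
The remaining entries form a matrix of rank $o(n)$, so $M-M'$ is negligible.

Fix $\varepsilon>0$, and set the rows and columns of $M'$ with index at most $\varepsilon n$ to zero. This moves the eigenvalue distribution by at most $2\varepsilon$ in the L\'evy metric. We have $\sqrt n\,\E M'_{ij}=\sqrt{p_{ij}\tau_{ij}}$, and this kernel converges boundedly on $(\varepsilon,1]^2$. Its limit can be approximated in $L^2$ by symmetric step functions with finitely many steps, and these correspond to matrices of bounded rank. So the mean of the truncated matrix is negligible. Its centered part satisfies Proposition \ref{p:indep} with the kernels $\kappa$ and $\sigma\one_{(\varepsilon,1]^2}$. Letting $\varepsilon\to0$ gives $\mu_n\to\mu_{\kappa,\sigma}$.

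\subsubsection{Sublinear degrees}
Suppose that $d_1=o(n)$. By Lemma \ref{l:P}(1), at the cost of an arbitrarily small error for each $n$, we may compute $\sigma_{ij}$ as if $p_{ij}=\theta_i\theta_j/(1+\theta_i\theta_j)$. Put $\Theta=\sum_k\theta_k$. Then
\begin{equation}\label{e:theta}
d_i=\theta_i\sum_{k\ne i}\theta_k(1-p_{ik}),\qquad D\le\Theta^2-\theta_1^2.
\end{equation}
For $i>\varepsilon n$ we have $\theta_i\le\Theta/i$ and $\max_kp_{ik}\le d_1/(i-1)=o(1)$. So $d_i=(1+o(1))\theta_i\Theta$, and $\sigma_{ij}=(1+o(1))D/\Theta^2$ uniformly for distinct $i,j>\varepsilon n$. Hence $\sigma$ is a constant $a\in[0,1]$. For $a>0$, dividing the matrix of Proposition \ref{p:indep} by $\sqrt a$ changes the kernels $(\kappa,a)$ into $(a\kappa,1)$. For $a=0$, equation \eqref{e:cavity} gives $G_s=-1/z$.

Finally, suppose that $d_1^2=o(D)$. This implies $d_1=o(n)$, and \eqref{e:upper} gives $\max p_{ij}\to0$. By \eqref{e:theta}, $d_i=(1+o(1))\theta_i(\Theta-\theta_i)$ uniformly in $i$, and $D\le2\Theta(\Theta-\theta_1)$. Thus $\theta_1/\Theta\le(2+o(1))d_1/D\to0$. Summing the estimates for $d_i$ gives $D=(1+o(1))\Theta^2$, so $a=1$. \qed

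\section{Proof of Theorem \ref{t:laws} and Corollaries \ref{c:zipf} and \ref{c:two}}

\subsection{Proof of Theorem \ref{t:laws}}

Take $z=\ii\eta$ with $\eta>1$, and put $y=\eta^{-2}$. The map $T$ preserves laws on the imaginary axis, so $G_s=\ii Z_s/\eta$ with $0<Z_s\le1$. Equation \eqref{e:cavity} becomes
\[
Z_s\overset d=\frac1{1+yY_s},\qquad Y_s=\int_{\{\kappa(s,t)=\infty\}}\E Z_t\,dt+\sum_{t\in\Xi_s}\frac{Z_t}{\kappa(s,t)}.
\]
We also have
\begin{equation}\label{e:means}
\E Y_s=\int_{\{\kappa(s,t)>0\}}\E Z_t\,dt,\qquad\bar Z:=\int_0^1\E Z_s\,ds=\int\frac{\mu_\kappa(dx)}{1+yx^2}.
\end{equation}

(1) Let $Y_s^0$ be obtained from $Y_s$ by replacing each $Z_t$ by $1$. Its law does not depend on $y$. Since $\E Z_t\ge1-y\E Y_t\ge1-y$, we have $\E|Y_s^0-Y_s|\le y$. Hence
\[
\int\frac{x^2\,\mu_\kappa(dx)}{1+yx^2}=\frac{1-\bar Z}y=\int_0^1\E\frac{Y_s}{1+yY_s}\,ds=\int_0^1\E\frac{Y^0_s}{1+yY^0_s}\,ds+O(y).
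\]
Let $y\to0$. By monotone convergence the second moment is $\int\E Y_s^0\,ds$, which is the area of $\{\kappa>0\}$.

(2) If $\kappa=\infty$ almost everywhere, then \eqref{e:cavity} is the semicircle equation $m=-1/(z+m)$. Conversely, suppose that $\mu_\kappa=\rho_{\rm sc}$. By (1), $\kappa>0$ almost everywhere, so \eqref{e:means} gives $\E Y_s=\bar Z$ for almost every $s$. By Jensen's inequality, $\E Z_s\ge1/(1+y\bar Z)$, with equality only if $Y_s$ is deterministic. The semicircle equation says that $\bar Z=1/(1+y\bar Z)$. Thus $Y_s$ is deterministic for almost every $s$, so $\Xi_s$ has zero intensity, and $\kappa=\infty$ almost everywhere. The last assertion follows from Theorem \ref{t:config}, because \eqref{e:WLH} is equivalent to $\kappa_n\to\infty$.

(3) Suppose that $\mu_\kappa$ is supported in $(-C,C)$, and take matrices $X$ as in Proposition \ref{p:indep} with kernels converging to $(\kappa,1)$. The spectral measures of $X$ at the coordinate vectors average to its eigenvalue distribution. So, with probability tending to one, all but $o(n)$ of them give mass at least $1/2$ to $(-C,C)$. For these indices, $\im R_{ii}\ge\eta/(2C^2+2\eta^2)$. By the last assertion of Proposition \ref{p:indep}, $Z_s$ is bounded below by a positive constant for almost every $s$, so $Y_s$ is bounded. A Poisson sum of positive terms with nonzero intensity is unbounded. Hence $\kappa\in\{0,\infty\}$ almost everywhere.

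Conversely, suppose that $\kappa\in\{0,\infty\}$. Since $\kappa$ is a limit of monotone kernels, $\Omega$ is a symmetric Young diagram up to a null set. The $G_s$ are deterministic and satisfy
\begin{equation}\label{e:QVE}
G_s=-\Big(z+\int_0^1\one_\Omega(s,t)\,G_t\,dt\Big)^{-1}.
\end{equation}
This is also the equation for $\mu_{\infty,\one_\Omega}$, the limit law of a Wigner matrix cut to the shape $\Omega$. For $|z|>2$, the right side of \eqref{e:QVE} is a contraction of the unit ball of $L^\infty$. So the Stieltjes transform extends analytically to $|z|>2$ and is real for real $z$ there. The support is therefore contained in $[-2,2]$.

Finally, let $\Omega$ be any symmetric Young diagram, and let $b(s)$ be the length of its section at $s$. If $t<b(s)$ then $s\le b(t)$, and if $t>b(s)$ then $s\ge b(t)$. So the nonincreasing functions $x_k(s)=k^{b(s)-s}$ satisfy $x_k(s)x_k(t)\to\infty$ in the first case and $x_k(s)x_k(t)\to0$ in the second. Hence $\Omega$ occurs. \qed

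\subsection{Proof of Corollary \ref{c:zipf}}

Here $\bar d=K_n^{1+o(1)}$ and $\kappa_n(s,t)=K_n^{1-s-t+o(1)}$. Conditions \eqref{e:growing} and \eqref{e:log} hold, and $d_1^2=o(D)$ if $K_n\le n^{1-\delta}$. In both models the limit is therefore given by \eqref{e:QVE} with $\Omega=\{s+t<1\}$. Let $m$ be its Stieltjes transform.

Put $F(s)=z+\int_0^sG_t\,dt$. Then $F'(s)F(1-s)=-1$, so $F(s)F(1-s)$ has derivative zero and equals $F(0)F(1)=z(z+m)$. With $w=-1/(z(z+m))$ we get $F'=wF$, and hence
\[
z+m=ze^w,\qquad we^w=-z^{-2}.
\]
Since $w\to0$ as $z\to\infty$, Lagrange inversion gives
\[
m=z(e^w-1)=-\sum_{k\ge0}\frac{k^k}{(k+1)!}\,z^{-2k-1}.
\]
This identifies the moments, and their growth rate gives the endpoints $\pm\sqrt e$. \qed

\subsection{Proof of Corollary \ref{c:two}}

The limiting kernel is $\kappa=c$ on $(\beta,1]^2$ and $\kappa=\infty$ elsewhere. Conditions \eqref{e:growing} and \eqref{e:log} hold, and $d_+=o(n)$ implies $d_1^2=o(D)$. So the limit is $\mu=\mu_\kappa$ in both models, and its support is unbounded by Theorem \ref{t:laws}(3). Proposition \ref{p:indep} also shows that $\nu=\mu_{c,\alpha}$, where $c$ and $\alpha$ denote constant kernels.

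For $s\le\beta$, equation \eqref{e:cavity} gives $G_s=g:=-1/(z+m)$. For $s>\beta$, it is the equation for $\nu$ at the point $w=z+\beta g$. Hence $m=\alpha m_\nu(w)+\beta g$. This is \eqref{e:two}, and it extends to the upper half-plane by analyticity.

The function $-1/(w+\alpha m_\nu(w))$ maps the upper half-plane to itself and is asymptotic to $-1/w$ as $w\to\ii\infty$. It is therefore the Stieltjes transform of a probability measure $\hat\nu$, and we can rewrite \eqref{e:two} as
\begin{equation}\label{e:subord}
g=m_{\hat\nu}(w),\qquad w=z+\beta g.
\end{equation}
Thus $g$ is the Stieltjes transform of the free convolution of $\hat\nu$ with a semicircle law of variance $\beta$. The next estimate is the one used by Biane \cite{Bi} for such convolutions. Taking imaginary parts in \eqref{e:subord} and using $\im w>\beta\im g$, we get
\[
\int|x-w|^{-2}\,\hat\nu(dx)<1/\beta.
\]

The singular part of $\mu$ is carried by the points $E$ at which $\im m(E+\ii\eta)\to\infty$ as $\eta\downarrow0$. At such a point $g\to0$ and $w\to E$. By Fatou's lemma, $I:=\int(x-E)^{-2}\,\hat\nu(dx)\le1/\beta$. By Cauchy--Schwarz,
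\[
\Big|g-\int\frac{\hat\nu(dx)}{x-E}\Big|\le\frac{|w-E|}\beta,
\]
so this integral is zero. Dominated convergence then gives $m_{\hat\nu}(E+\ii\eta)/(\ii\eta)\to I$. By the definition of $\hat\nu$,
\[
\alpha\nu(\{E\})=\lim_{\eta\downarrow0}\frac{\ii\eta}{m_{\hat\nu}(E+\ii\eta)}=\frac1I\ge\beta.
\]
Only finitely many points satisfy this inequality, so $\mu$ has no singular continuous part.

Suppose that $\mu(\{E\})=a>0$. At $z=E+\ii\eta$ we have $m\sim\ii a/\eta$, and so $w-E\sim\ii\eta(1+\beta/a)$. In particular $w\to E$ nontangentially. Multiplying $m=\alpha m_\nu(w)+\beta g$ by $E-w$ and letting $\eta\downarrow0$ gives $a+\beta=\alpha\nu(\{E\})$.

It remains to show that $\mu(\{E\})\ge\alpha\nu(\{E\})-\beta$ for every $E$. Take Poisson matrices $X$ as in Proposition \ref{p:indep} with kernels converging to $(\kappa,1)$. By the same proposition, the principal submatrix on the last $\lfloor\alpha n\rfloor$ indices has limit law $\nu$. By Cauchy interlacing, $\mu(J)\ge\alpha\nu(J)-\beta$ for every interval $J$ whose endpoints are not atoms of $\mu$ or $\nu$. Shrinking $J$ to $E$ completes the proof. \qed

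\appendix
\section{Proof of Lemma \ref{l:count}}\label{s:count}

Let $\mathcal B$ be the set of $n\times n$ zero-one matrices with zero diagonal whose $i$th row and $i$th column both sum to $d_i$. We use the following special case of \cite[Theorem 2.1]{BLP}, which for zero-one matrices goes back to Gurvits:
\[
|\mathcal B|\ge\prod_i\frac1{e^2(1+d_i)^2}\ \inf_{x,y>0}\frac{\prod_{i\ne j}(1+x_iy_j)}{\prod_i(x_iy_i)^{d_i}}.
\]
The weighted arithmetic--geometric mean inequality gives $1+x_iy_j\ge e^{h(p_{ij})}(x_iy_j)^{p_{ij}}$, so the infimum is at least $e^{2H(P)}$. It therefore suffices to prove that
\begin{equation}\label{e:digraph}
|\mathcal B|\le\mathcal N^2\prod_i(1+d_i)^2.
\end{equation}
The first step below pairs off odd circuits, in the spirit of \cite{FHM}. The second compares Eulerian orientations with balanced colorings; see \cite{BC} for an inequality in the opposite direction.

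View $X\in\mathcal B$ as a digraph. Each pair of vertices is \emph{empty}, \emph{single} or \emph{double}, according to the number of arcs it carries. In the digraph formed by the single arcs, each in-degree equals the corresponding out-degree. Hence each of its components has a directed Euler circuit (we ignore isolated vertices). Let $\mathcal B_0$ be the set of $X$ for which every such component has an even number of arcs.

\emph{Step 1: $|\mathcal B|\le|\mathcal B_0|\prod_i(1+d_i)$.} Since $D$ is even, the number of odd components is even. Pair them off. For one such pair, write the two Euler circuits as periodic vertex sequences $(v_t)$ and $(w_t)$, $t\in\mathbb Z$. Each pair $\{v_t,w_{-t}\}$ is empty or double. Its type has an odd period in $t$, so it cannot alternate. Hence there are single arcs $a\to b$ in the first component and $a'\to b'$ in the second such that $\{a,b'\}$ and $\{a',b\}$ have the same type.

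If both pairs are empty, replace the arcs $a\to b$ and $a'\to b'$ by $a\to b'$ and $a'\to b$. If both are double, replace the arcs $b'\to a$ and $b\to a'$ by $b\to a$ and $b'\to a'$. In either case the degrees are preserved, and the single arcs $a\to b$, $a'\to b'$ give way to the single arcs $a\to b'$, $a'\to b$. This joins the two circuits into one of even length. Mark the two new single arcs.

Doing this for every pair of odd components produces an element of $\mathcal B_0$ with a set of marked arcs. The marked arcs have distinct tails, so each element of $\mathcal B_0$ has at most $\prod_i(1+d_i)$ possible markings. The marked digraph determines $X$. Indeed, two marked arcs belong together exactly when they lie in the same component, and the new type of $\{a,b\}$ shows which replacement was made.

\emph{Step 2: $|\mathcal B_0|\le\mathcal N^2\prod_id_i$.} Fix a matrix $Y=X+X^\top$ with $X\in\mathcal B_0$, and let $\Gamma$ be the graph of its entries equal to $1$. The matrices $X$ that give this $Y$ correspond to the Eulerian orientations of $\Gamma$. The ordered pairs of simple graphs with degrees $(d_i)$ whose adjacency matrices sum to $Y$ correspond to the \emph{balanced} colorings of $\Gamma$. These are the red--blue edge colorings with equally many edges of each color at every vertex.

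Both counts are multiplicative over components. Consider one component, with degrees $2r_i$, where $1\le r_i\le d_i$. Let $n_{\rm or}$ and $n_{\rm col}$ be its numbers of Eulerian orientations and balanced colorings. Let $n_{\rm tr}$ be the number of ways to pair the edges at every vertex so that following the pairs traces a single closed trail.

Each such pairing is compatible with exactly two orientations, in which every incoming edge is paired with an outgoing one. Since the number of edges is even, it is also compatible with exactly two colorings, in which every red edge is paired with a blue one. A balanced coloring is compatible with at most $\prod_ir_i!$ pairings. By the BEST theorem \cite{BEST}, a connected Eulerian digraph with out-degrees $r_i$ has at least $\prod_i(r_i-1)!$ Euler circuits up to rotation, and they give distinct pairings. Therefore
\[
n_{\rm or}\prod_i(r_i-1)!\le2n_{\rm tr}\le n_{\rm col}\prod_ir_i!,
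\]
so $n_{\rm or}\le n_{\rm col}\prod_ir_i$. Multiplying over components and summing over $Y$ proves the claim.

The two steps together give \eqref{e:digraph}, and the lemma follows. \qed

\end{document}
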